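# Chattering of Optimal Diffusion Coefficients at a Point of Strong Interior Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a parabolic equation in dimension $N\ge2$ by a diffusion coefficient with bounded gradient. The coefficient lies between two obstacles, equal to $a|x|^k$ and $b|x|^k$ near an interior point, where $0<a<b$ and $k\ge2$. The cost is the quadratic deviation of two means of the state from given targets. Suppose that the initial datum is $C^1$ with nonzero gradient at the degeneracy, the source is Lipschitz in space, and the optimal cost is positive. We prove that every optimal control, divided by $|x|^k$, is asymptotically two-valued in measure at the degeneracy and has no limiting profile there. Along a set of rays of positive measure it oscillates infinitely often, with lower limit $a$ and upper limit $b$.

**Keywords** Optimal control, Degenerate diffusion equations, Interior degeneracy, Chattering, Homogenization

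**MSC 2020:** 49K20, 49J45, 35K65, 35B27

## 1 Introduction

The conductivity of a composite, the permeability of a soil and the motility of a population are diffusion coefficients which one may wish to design. If only upper and lower bounds are imposed, minimizing sequences can develop ever finer mixtures and an optimal control may fail to exist (see [1], [2], [3], [4], and [5] for the heat equation). A bound on the gradient of the coefficient is a standard remedy (see [6], [7]).

Such a bound was used in [8] for a coefficient vanishing at an interior point of an interval. For a final-time cost and mixed boundary conditions, the optimal control found there consists of finitely many arcs. Marinoschi, Mininni and Romanelli [9] treated dimensions $N\ge2$. They proved existence, and represented approximating optimal controls by the eikonal equation where the switching function has a sign. Assuming this sign to be positive everywhere, they constructed a control which follows the upper obstacle around the degeneracy.

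We ask what an optimal control looks like at the degeneracy itself. At distance $r$ from it, a coefficient of size $r^k$ can cross from one obstacle to the other within a distance of order $r^k\ll r$. Thus the gradient bound still gives existence, but no longer forbids oscillation. We show that, under the hypotheses of Section 2, oscillation is forced. This is a spatial counterpart of Fuller's chattering (see [10]). We know of no earlier description of the optimal controls at the degeneracy for $N\ge2$.

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain containing $0$, with boundary $\Gamma$, and let $Q=(0,T)\times\Omega$. We denote by $y^u$ the solution to
$$y_t-\nabla\cdot(u\nabla y)=f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=0\ \text{ on }(0,T)\times\Gamma,\tag{1}$$
in the weighted space $H^1_u(\Omega)=\{y\in L^2;\ \sqrt u\,\nabla y\in L^2,\ y|_\Gamma=0\}$. Set
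$$I_1(u)=\int_\Omega y^u(T)\,dx-M_T,\qquad I_2(u)=\int_Q y^u\,dx\,dt-M_Q .$$
For $\lambda_1,\lambda_2\ge0$, the problem of [9] is
$$\text{Minimize } J(u)=\tfrac{\lambda_1}2I_1(u)^2+\tfrac{\lambda_2}2I_2(u)^2\ \text{ for } u\in U,\tag{P}$$
$$U=\{u\in W^{1,\infty}(\Omega);\ u_m\le u\le u_M,\ |\nabla u|\le\rho,\ u=u_\Gamma\text{ on }\Gamma\}.$$
The following hypotheses are in force throughout.

**(H1)** We have $\rho>0$. The obstacles are continuous on $\overline\Omega$ and positive off $0$. On a ball $\overline B_{r_0}\subset\Omega$, $r_0<1$, they are $u_m=a|x|^k$ and $u_M=b|x|^k$, with $0<a<b$ and $k\ge2$.

**(H2)** $y_0\in C^1(\overline\Omega)$, $\nabla y_0(0)\ne0$ and $f\in L^\infty(0,T;W^{1,\infty}(\Omega))$.

**(H3)** $u^*$ is a local minimizer of $J$ on $U$ for the uniform norm, and $J(u^*)>0$.

The range $k\ge2$ includes the strongly degenerate range $k\ge N$ of [9]. Minimizers exist if $U\neq\varnothing$, by the compactness argument of [9], Theorem 4.1. The condition $J(u^*)>0$ holds, for instance, if $\lambda_1>0$ and $M_T$ is large.

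Put $c_i=\lambda_iI_i(u^*)$. By (H3), $(c_1,c_2)\ne0$. Multiplying $y_0,f,M_T,M_Q$ by one real constant, we may assume that the first nonzero $c_i$ is positive and that $\mathbf e:=\nabla y_0(0)$ is a unit vector. We write
$$\alpha^*(x)=\frac{u^*(x)}{|x|^k},\qquad \kappa=\frac{b-a}{b+a},\qquad \Pi=\{x;\ x\cdot\mathbf e<0\}.$$

We prove that $\alpha^*$ has only the values $a$ and $b$ at $0$, in the sense of measure (Theorem 5.1), and that $\alpha^*(r\,\cdot)$ does not converge in measure as $r\to0$ (Theorem 6.1). It follows that, for a set of directions $\omega$ of positive measure,
$$\liminf_{r\to0}\alpha^*(r\omega)=a,\qquad\limsup_{r\to0}\alpha^*(r\omega)=b\qquad\text{(Theorem 6.2).}$$

Section 3 estimates the dual state near $0$. Its main tool is a ratio inequality of the form found by Kesten [11] for self-avoiding walks. Related bounds on the time derivative of the logarithm of a heat kernel are derived in [12] from a Li–Yau inequality, which we do not have uniformly in $u$. In Section 4 we blow up (P) and recover the G-closure of [3] and Lurie's Weierstrass condition [1]. Sections 5 and 6 pass from this local information to the structure of $u^*$.

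## 3 Estimates for the state and dual systems

By $c,C$ we denote various positive constants. For $0<|x|<r_0$ define the radial functions
$$s(x)=\int_{|x|}^{r_0}\frac{dr}{\sqrt{b\,r^k}},\qquad h=s^{-2},\qquad \ell=\frac{|x|^{k/2}}{s},\qquad n=\frac{|x|}{\ell}.\tag{2}$$
Here $h$ and $\ell$ will be the time and length scales of the dual state. We have $n=s$ if $k=2$, and $n\asymp s^2$ if $k>2$. As $x\to0$, $n\to\infty$ and $|x|^k/\ell\to0$, while $nh$ stays bounded.

Extend $v\in U$ by $1$ outside $\overline\Omega$, and let $g=\min(|x|,1)^{k/2}$. Then $v\asymp g^2$, and $g$ is Lipschitz because $k\ge2$. The length element $|dx|/g$ defines a complete distance $d$ on $\mathbb R^N\setminus\{0\}$. A $d$-ball of small radius $R$ about $x$ is comparable to the Euclidean ball of radius $Rg(x)$. Hence volume doubling and the Poincaré inequality hold for bounded radii, uniformly in $x$ and $v$.

Let $X$ be the conservative diffusion generated by $\nabla\cdot(v\nabla)$, with semigroup $P_t$ and kernel $p_t$. Let $V(x,R)$ be the Lebesgue measure of a $d$-ball. By [13], [14], for $0<t<t'\le2T$, $\varphi\ge0$ and $d=d(x,x')$,
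$$\frac{c\,e^{-Cd^2/t}}{V(x,\sqrt t)}\le p_t(x,x')\le\frac{C\,e^{-cd^2/t}}{V(x,\sqrt t)},\tag{3}$$
$$P_t\varphi(x)\le P_{t'}\varphi(x')\exp\Big\{C\Big(\frac{t'}t+\frac{d^2}{t'-t}\Big)\Big\}.\tag{4}$$
In particular $\mathbb E_x\exp(c\,d(x,X_t)^2/t)\le C$, and there is $K>1$ such that
$$p_t(x,x')\le Ce^{-cd^2/t}p_{Kt}(x,x')\quad\text{for }Kt\le2T.\tag{5}$$

The cut-off argument of [9], Lemma 3.1, needs only $v\le C|x|^2$, and shows that $C_c^\infty(\Omega\setminus\{0\})$ is dense in $H^1_v(\Omega)$. So (1) is represented by $X$ killed at its exit time $\tau_\Omega$. Put $z(t,x)=\mathbb P_x(\tau_\Omega\le t)$. Then $1-z$ solves (1) with $y_0=1$ and $f=0$, and the dual state is built from it.

Let $O=\{x\notin\Omega;\ \operatorname{dist}(x,\Omega)<1\}$. By (3), $P_t1_O\ge c$ on $\Gamma$. The strong Markov property then gives
$$P_t1_O\le z(t)\le CP_t1_O\quad\text{in }\Omega,\tag{6}$$
$$P_tz(t')\le z(t+t')\le P_tz(t')+z(t).\tag{7}$$

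**Lemma 3.1.** *For small $|x|$, uniformly in $v\in U$, the following hold.*

(a) $e^{-Cs^2/t}\le z(t,x)\le Ce^{-cs^2/t}$ *for $0<t\le2T$.*

(b) $\limsup_{x\to0}s^{-2}\log z(t,x)\le-1/(4t)$ *for $0<t<2T$.*

(c) $z(t,x)\le C_\delta e^{-c_\delta s^2}z(t+\delta,x)$ *for $\delta>0$ and $t+\delta\le2T$.*

(d) $\big|y^v(t,x)-y_0(x)-\int_0^tf(t',x)\,dt'\big|\le C|x|^{k/2}\sqrt t$ *for $t\le T$.*

**Proof.** Since $d(x,\cdot)\asymp s(x)$ on $O$, (a) follows from (3) and (6).

Extend $s$ by zero outside $B_{r_0}$, so that $v|\nabla s|^2\le1$. The Davies–Gaffney inequality [15] states that $\langle P_t1_O,1_E\rangle\le(|O||E|)^{1/2}\exp(-(\inf_Es)^2/4t)$. Take for $E$ the unit $d$-ball about $x$. By (4) and (6),
$$z(t,x)\le C_\varepsilon V(x,1)^{-1/2}\exp\big(-(s-C)^2/4(t+\varepsilon)\big).$$
As $V(x,1)\ge e^{-Cs}$, this proves (b).

For (c), divide $[0,t]$ into $m$ equal steps, with $2T(K-1)/m\le\delta$. A path from $x$ which lies in $O$ at time $t$ moves by at least $cs/m$ in one of these steps. Apply (5) to that step, sum over the steps, and use (6).

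Finally, Gronwall's lemma gives $|x'-x|\le g(x)\,d\,e^{Cd}$, so $\mathbb E_x|X_t-x|\le Cg(x)\sqrt t$. By (a), also $z(t,x)\le Cg(x)\sqrt t$. Inserting these bounds in
$$y^v(t,x)=\mathbb E_x\Big[y_0(X_t)1_{\{t<\tau_\Omega\}}+\int_0^{t\wedge\tau_\Omega}f(t-t',X_{t'})\,dt'\Big]$$
yields (d). □

From now on, $z$ and $P_t$ correspond to $v=u^*$.

**Lemma 3.2.** *There is $\delta>0$ such that, with $\mathcal T=[T-\delta,T+\delta]$, the following hold for small $|x|$.*

(a) *For $t,t'\in\mathcal T$ and $|x'-x|\le|x|/2$,*
$$|\log z(t,x)-\log z(t',x')|\le C\Big(1+\frac{|t-t'|}{h(x)}+\frac{|x-x'|}{\ell(x)}\Big).$$

(b) $z(T-t,x)\le Ce^{-ct/h(x)}z(T,x)$ *for $0\le t\le T$.*

(c) *For $\sigma>0$, the function $t\mapsto h(x)\log z(t,x)+C_\sigma t^2$ is convex on every arithmetic progression of step $\sigma h(x)$ in $\mathcal T$. Here $C_\sigma$ and the smallness of $|x|$ are locally uniform in $\sigma$.*

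**Proof.** Let $F(t)=P_t\varphi(x)>0$, with $\varphi\ge0$ bounded. Write $\eta=(K-1)\eta'$, and suppose $m=\lfloor t/(K\eta')\rfloor\ge2$. Weight the law of $X$ by $\varphi(X_t)/F(t)$. For $1\le i\le m$, let $\Xi_i$ be the value of $p_{\eta'}/p_{K\eta'}$ at the endpoints of the $i$th step of duration $K\eta'$.

By (5), $0\le\Xi_i\le C$. By the semigroup law,
$$\mathbb E\,\Xi_i=\frac{F(t-\eta)}{F(t)},\qquad\mathbb E\,\Xi_i\Xi_{i'}=\frac{F(t-2\eta)}{F(t)}\quad(i\ne i').$$
The inequality $(\mathbb E\sum\Xi_i)^2\le\mathbb E(\sum\Xi_i)^2$ therefore gives
$$\frac{F(t-\eta)}{F(t)}\le\frac{F(t-2\eta)}{F(t-\eta)}+\frac Cm.\tag{8}$$

Take $\varphi=z(T-2\delta_0)$. If $\delta_0$ is small, (7) and Lemma 3.1(a) show that
$$z(t,x)=(1+O(e^{-s^2}))F(t-T+2\delta_0)\quad\text{for }|t-T|\le\delta_0.$$
Let $\eta=\sigma h(x)$ and $\varrho(t)=z(t-\eta,x)/z(t,x)\le1$. For small $|x|$, (8) gives
$$\varrho(t)\le\varrho(t-\eta)+C_1\eta\quad\text{for }|t-T|\le\delta_0/2,\tag{9}$$
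with $C_1$ independent of $\sigma$. Put $\delta=\min(\delta_0/8,1/(4C_1))$ and let $|t-T|\le2\delta$.

If $\varrho(t)<1/4$, then $\varrho(t+i\eta)\le1/2$ for $0\le i\eta\le\delta$. Hence $z(t+\delta,x)\ge2^{\lfloor\delta s^2/\sigma\rfloor}z(t,x)$. For a small fixed $\sigma$ this contradicts Lemma 3.1(a). Thus $\varrho\ge1/4$ for that $\sigma$, which proves (a) when $x'=x$. By (4) and (6), $z(t,x)\le Cz(t+h(x),x')$ when $|x-x'|\le\ell(x)$. Chaining gives (a).

If $\varrho(t)>1/2$, then $\varrho(t-i\eta)\ge1/4$ for $0\le i\eta\le\delta$. Hence $z(t,x)\le4^{1+\delta s^2/\sigma}z(t-\delta,x)$. For a large fixed $\sigma$ this contradicts Lemma 3.1(c). Thus $\varrho\le1/2$ for that $\sigma$. This proves (b) for $t\le\delta$, and the rest follows from the monotonicity of $z$ in time.

By (a), $\varrho\ge c_\sigma$. Taking logarithms in (9) yields (c). □

## 4 Limit optimality conditions

Given $x_j\to0$, write $h_j=h(x_j)$ and $\ell_j=\ell(x_j)$, and set
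$$\alpha_j(\xi)=\alpha^*(x_j+\ell_j\xi),\qquad\zeta_j(\tau,\xi)=\frac{z(T+h_j\tau,x_j+\ell_j\xi)}{z(T,x_j)}.$$
Then $\partial_\tau\zeta_j=\nabla\cdot(\varpi_j\alpha_j\nabla\zeta_j)$, where $\varpi_j=|x_j+\ell_j\xi|^k/|x_j|^k\to1$ locally uniformly.

By Lemma 3.2(a), $\log\zeta_j$ is locally bounded. The coefficients do not depend on time, so the energy and Hölder estimates apply to $\partial_\tau\zeta_j$ as well. On a subsequence, $\zeta_j\to\zeta>0$ and $\partial_\tau\zeta_j\to\partial_\tau\zeta$ locally uniformly, and $\alpha_j\,\mathrm{Id}$ H-converges on every ball to a symmetric matrix field $A$. For H-convergence, its locality and the div–curl lemma we refer to [4], Chapter 1.

**Definition 4.1.** Such a limit is called a *blow-up* along $x_j$. It is *separated* if $\zeta=e^{\lambda\tau}\psi(\xi)$ for a constant $\lambda$.

In that case $\lambda>0$ by Lemma 3.2(b), and $\nabla\cdot(A\nabla\psi)=\lambda\psi$.

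We shall test for separation as follows. Put $H_j(t)=h_j\log z(t,x_j)$, and let $\varepsilon_j\le\delta/2$ with $\varepsilon_j/h_j\to\infty$. Shifts by $O(h_j)$ in time and $O(\ell_j)$ in space change $H_j$ by $O(h_j)$. So Lemma 3.2(c) gives, for all $\tau,\xi$ and $\sigma>0$,
$$\begin{aligned}\limsup_j\Big[\frac{H_j(T)-H_j(T-\varepsilon_j)}{\varepsilon_j}-C_\sigma\varepsilon_j\Big]&\le\frac1\sigma\log\frac{\zeta(\tau+\sigma,\xi)}{\zeta(\tau,\xi)}\\&\le\liminf_j\Big[\frac{H_j(T+\varepsilon_j)-H_j(T)}{\varepsilon_j}+C_\sigma\varepsilon_j\Big].\end{aligned}\tag{10}$$

We next recall the G-closure theorem ([3]; [4], Chapter 2). Let $m^-_\theta$ and $m^+_\theta$ be the harmonic and arithmetic means of $a,b$ with weights $\theta,1-\theta$. Put $G_0=\{b\,\mathrm{Id}\}$ and $G_1=\{a\,\mathrm{Id}\}$. For $0<\theta<1$, let $G_\theta$ consist of the symmetric matrices whose eigenvalues satisfy
$$\begin{gathered}m_\theta^-\le\gamma_i\le m_\theta^+,\qquad\sum_i\frac1{\gamma_i-a}\le\frac1{m^-_\theta-a}+\frac{N-1}{m_\theta^+-a},\\ \sum_i\frac1{b-\gamma_i}\le\frac1{b-m^-_\theta}+\frac{N-1}{b-m_\theta^+}.\end{gathered}\tag{11}$$
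The pairs $(\theta,\tilde A)$ with $\tilde A(\xi)\in G_{\theta(\xi)}$ a.e. are exactly the joint weak\* and H-limits of pairs $(1_E,(a1_E+b1_{E^c})\mathrm{Id})$. In particular, they form a closed set for this convergence. We call such $\tilde A$ *attainable*.

The following lemma is known, in a stronger form, for the Laplacian (see [16]).

**Lemma 4.1.** *Let $w\in H^1_{\rm loc}$ satisfy $\nabla\cdot(A\nabla w)=F$, with $A$ bounded and uniformly elliptic and $F$ continuous. Then $F=0$ a.e. on $\{\nabla w=0\}$.*

**Proof.** Let $\xi_0$ be a density point of $\{\nabla w=0\}$, and let $E(r)$ be the quadratic mean of $|\nabla w|$ on $B(\xi_0,r)$. By Hölder's inequality, the mean of order $2N/(N+2)$ is $o(1)E(r)$. The Caccioppoli and Sobolev–Poincaré inequalities then give $E(r/2)\le o(1)E(r)+Cr$, whence $E(r)\le Cr$. Testing the equation with a bump function of radius $r$, we get $|F(\xi_0)|\le o(1)E(r)/r+o(1)\to0$. □

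**Proposition 4.1.** *For a separated blow-up the following hold.*

(i) $\operatorname{dist}(\alpha_j,\{a,b\})\to0$ *in $L^1_{\rm loc}(\mathbb R^N)$.*

(ii) *If $\alpha_j\to a$ in $L^1_{\rm loc}(\mathbb R^N)$, then $\mathbf e\cdot\nabla\psi\ge\kappa|\nabla\psi|$. If $\alpha_j\to b$, then $-\mathbf e\cdot\nabla\psi\ge\kappa|\nabla\psi|$.*

**Proof.** *Step 1.* Let $\tilde A$ be attainable and equal to $A$ outside a ball $B_R$. We claim that
$$\mathcal I:=\int(\tilde A-A)\nabla\tilde Y\cdot\nabla\psi\,d\xi\ge0,\tag{12}$$
where
$$\lambda\tilde Y-\nabla\cdot(\tilde A\nabla\tilde Y)=\lambda\,\mathbf e\cdot\xi\ \text{ in }\mathbb R^N,\qquad\tilde Y-\mathbf e\cdot\xi\in L^\infty.\tag{13}$$
Existence for (13) is obtained below. Write $Y$ for the solution with $\tilde A=A$. The energy estimate with weight $e^{-\varepsilon|\xi|}$ gives uniqueness, and also $\|\nabla(\tilde Y-Y)\|_{L^2}\le C\|\tilde A-A\|_\infty\|\nabla Y\|_{L^2(B_R)}$.

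Choose smooth $\beta_j$ with values in $[a,b]$, H-converging to $\tilde A$ on $B_{R+1}$. By repeating terms we may arrange that $|x_j|^k\ell_j^{-1}\operatorname{Lip}(\beta_j)\to0$. Then $\tilde v_j(x)=|x|^k\beta_j((x-x_j)/\ell_j)$ has gradient at most $\rho/2$ on $B(x_j,(R+1)\ell_j)$ for large $j$.

On that ball let $v_j$ be the median of the three functions
$$u^*,\qquad\tilde v_j\pm\tfrac\rho2\operatorname{dist}(\cdot,B(x_j,R\ell_j)).$$
It lies between $u^*$ and $\tilde v_j$. It equals $\tilde v_j$ on $B(x_j,R\ell_j)$, and equals $u^*$ outside a layer of width $O(|x_j|^k)=o(\ell_j)$ around this ball. Extended by $u^*$, it belongs to $U$ and tends uniformly to $u^*$. The rescaled functions $\tilde\alpha_j$ of $v_j/|x|^k$ H-converge to $\tilde A$.

For $0\le\tau\le T/h_j$ set
$$Y_j(\tau,\xi)=\ell_j^{-1}\Big(y^{v_j}(h_j\tau,x_j+\ell_j\xi)-y_0(x_j)-\int_0^{h_j\tau}f(t,x_j)\,dt\Big).$$
Then $\partial_\tau Y_j-\nabla\cdot(\varpi_j\tilde\alpha_j\nabla Y_j)=O(h_j|\xi|)$. By Lemma 3.1(d),
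$$|Y_j-\mathbf e\cdot\xi|\le C\sqrt\tau+o(1)(1+\sqrt\tau)$$
locally uniformly in $\xi$. Consequently $\hat Y_j=\lambda\int_0^{T/h_j}e^{-\lambda\tau}Y_j\,d\tau$ satisfies
$$\lambda\hat Y_j-\nabla\cdot(\varpi_j\tilde\alpha_j\nabla\hat Y_j)=\lambda\,\mathbf e\cdot\xi+o(1),$$
and converges weakly in $H^1_{\rm loc}$ to the solution of (13).

Testing the equation for $y^{v_j}-y^{u^*}$ with $1-z(T-t)$ gives the exact formula
$$\begin{aligned}I_1(v_j)-I_1(u^*)&=\int_Q(v_j-u^*)\nabla y^{v_j}(t)\cdot\nabla z(T-t)\,dx\,dt\\&=\pi_j\int_0^{T/h_j}\!\!\int\varpi_j(\tilde\alpha_j-\alpha_j)\nabla Y_j(\tau)\cdot\nabla\zeta_j(-\tau)\,d\xi\,d\tau,\end{aligned}\tag{14}$$
where $\pi_j=\ell_j^{N+1}z(T,x_j)$. For $I_2$, one replaces $z(T-t)$ by $\int_0^{T-t}z$.

By Lemma 3.2(b) and local energy estimates, large $\tau$ contribute uniformly little to the last integral. For bounded $\tau$, the function $\zeta_j(-\tau)-e^{-\lambda\tau}\zeta_j(0)$ and its image under $\nabla\cdot(\varpi_j\alpha_j\nabla)$ tend to zero locally uniformly. By Caccioppoli's inequality its gradient tends to zero in $L^2_{\rm loc}$. The last integral in (14) is therefore
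$$\lambda^{-1}\int\varpi_j(\tilde\alpha_j-\alpha_j)\nabla\hat Y_j\cdot\nabla\zeta_j(0)\,d\xi+o(1).$$
Insert a cut-off equal to $1$ on $B_{R+1}$ and apply the div–curl lemma to each of the two terms. This, and the same computation for $I_2$, give
$$I_1(v_j)-I_1(u^*)=\pi_j(\lambda^{-1}\mathcal I+o(1)),\qquad I_2(v_j)-I_2(u^*)=\pi_jh_j(\lambda^{-2}\mathcal I+o(1)).$$
The squares of these increments are $o(\pi_jh_j)$. Since $J(v_j)\ge J(u^*)$ and the first nonzero $c_i$ is positive, (12) follows.

*Step 2.* By (11), for $\gamma\in[a,b]$ the set $\{\theta;\ \gamma\,\mathrm{Id}\in G_\theta\}$ is an interval $[\theta_-(\gamma),\theta_+(\gamma)]$. The functions $\theta_\pm$ are continuous and, since $N\ge2$, coincide only at $a$ and $b$. Let $\bar\theta_\pm$ be weak\* limits of $\theta_\pm(\alpha_j)$. Then $A\in G_{\bar\theta_-}\cap G_{\bar\theta_+}$ a.e.

Every bound in (11) is strictly monotone in $\theta$. Hence, on $E=\{\bar\theta_-<\bar\theta_+\}$, the matrix $A$ is interior to $G_{(\bar\theta_-+\bar\theta_+)/2}$. On bounded subsets of $E$ where it is uniformly interior, we may use in (12) any small symmetric perturbation of $A$. Letting the perturbation tend to zero, we obtain
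$$\nabla Y\otimes\nabla\psi+\nabla\psi\otimes\nabla Y=0\quad\text{a.e. on }E.$$
So one of the two gradients vanishes at almost every point of $E$.

By Lemma 4.1, $\nabla\psi\ne0$ a.e., because $\lambda\psi>0$. The same lemma gives $Y=\mathbf e\cdot\xi$ a.e. on $\{\nabla Y=0\}$. Then $\nabla Y=\mathbf e$ a.e. on this set, which is therefore null. Thus $|E|=0$, so $\theta_+(\alpha_j)-\theta_-(\alpha_j)\to0$ in $L^1_{\rm loc}$. This proves (i).

*Step 3.* Let $\alpha_j\to\alpha\in\{a,b\}$, and let $\gamma$ be the other value. Then $A=\alpha\,\mathrm{Id}$, $Y=\mathbf e\cdot\xi$, and $\psi$ is smooth. In a ball, take for $\tilde A$ the laminate with unit normal $\nu$ containing the fraction $\varepsilon$ of $\gamma$:
$$\tilde A=\alpha\,\mathrm{Id}+\varepsilon(\gamma-\alpha)\Big(\mathrm{Id}-\frac{\gamma-\alpha}\gamma\,\nu\otimes\nu\Big)+O(\varepsilon^2).$$
Let $\varepsilon\to0$ in (12) and then shrink the ball. We get
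$$\gamma(\gamma-\alpha)\,\mathbf e\cdot\nabla\psi\ge(b-a)^2(\mathbf e\cdot\nu)(\nabla\psi\cdot\nu).$$
The maximum over $\nu$ of $(\mathbf e\cdot\nu)(\nabla\psi\cdot\nu)$ is $\frac12(\mathbf e\cdot\nabla\psi+|\nabla\psi|)$. Rearranging gives (ii). □

## 5 Two-valued structure of the optimal control

We now look at whole annuli. Let $r_j\to0$, and let $h_j,\ell_j,n_j$ be the values of (2) at radius $r_j$. For small $|\tau|$ and $x\ne0$ set
$$\phi_j(\tau,x)=\frac1{n_j}\log\frac{z(T+n_jh_j\tau,\,r_jx)}{z(T,r_j\mathbf e)}.\tag{15}$$
Note that $h(r_jx)/h_j\to|x|^{k-2}$ and $\ell(r_jx)/\ell_j\to|x|^{k-1}$.

By Lemma 3.2(a), a subsequence converges locally uniformly to a locally Lipschitz function $\phi$, with $|\nabla_x\phi|\le C|x|^{1-k}$. We call $\phi$ a *limit exponent*. It is nondecreasing in $\tau$ and, by Lemma 3.2(c), semiconvex in $\tau$. So it has one-sided time derivatives $0\le\lambda_-(x)\le\lambda_+(x)$ at $\tau=0$.

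**Lemma 5.1.** *For almost every $x$, all blow-ups along $r_jx$ are separated.*

**Proof.** Use (10) with $\varepsilon_j=n_jh_j\tau$ and let $\tau\to0$. The outer members tend to $|x|^{k-2}\lambda_\mp(x)$. It therefore suffices to show that $\lambda_+\le\lambda_-$ a.e.

By Egorov's theorem, almost every $x$ is a density point of a compact set, containing $x$, on which $(\phi(0,\cdot)-\phi(-\tau,\cdot))/\tau\to\lambda_-$ uniformly as $\tau\downarrow0$. Fix such an $x$, and $R,\varepsilon>0$. As $\phi$ is Lipschitz, for small $\tau$ we have
$$\phi(0,\cdot)\le\phi(-\tau,\cdot)+(\lambda_-(x)+\varepsilon)\tau\quad\text{on }B(x,R\tau).$$
Put $\eta=n_jh_j\tau$ and $L=e^{n_j\tau(\lambda_-(x)+2\varepsilon)}\geq1$. For large $j$, $z(T)\le Lz(T-\eta)$ on $B(r_jx,R\tau r_j)$. Outside this ball, $d(r_jx,\cdot)^2/\eta\ge c_xR^2n_j\tau$.

Split $P_\eta z(T)$ accordingly and use (5) and (7). At the point $r_jx$ this gives
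$$z(T+\eta)\le z(\eta)+Lz(T)+Ce^{-c_xR^2n_j\tau}z(T+K\eta).$$
By Lemma 3.2(a), the last term is at most $Cz(T)$ if $R$ is large, independently of $\tau$. Also $z(\eta)\le z(T)$. Hence $z(T+\eta)\le CLz(T)$, so that $\lambda_+(x)\le\lambda_-(x)+2\varepsilon$. □

**Theorem 5.1.** *Under* (H1)–(H3),
$$\lim_{r\to0}\frac1{|B_r|}\int_{B_r}\operatorname{dist}(\alpha^*(x),\{a,b\})\,dx=0.$$

**Proof.** Every sequence $r_j\to0$ has a subsequence with a limit exponent. By Lemma 5.1 and Proposition 4.1(i), for almost every $x$ the mean of $\operatorname{dist}(\alpha^*,\{a,b\})$ over $B(r_jx,\ell_j)$ tends to zero. Integrate in $x$ over an annulus. Dominated convergence and Fubini's theorem show that $\operatorname{dist}(\alpha^*(r_j\,\cdot),\{a,b\})\to0$ in $L^1_{\rm loc}(\mathbb R^N\setminus\{0\})$. Since $\alpha^*$ is bounded, the claim follows. □

## 6 Chattering of the optimal control

**Theorem 6.1.** *Under* (H1)–(H3), *the functions $\alpha^*(r\,\cdot)$ do not converge in measure on $B_1\cap\Pi$ as $r\to0$.*

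**Proof.** Suppose that they converge. The limit is invariant under dilations, so the convergence holds in $L^1_{\rm loc}(\Pi)$. By Theorem 5.1, the limit equals $a$ on a cone $\Pi_a$ and $b$ on the complementary cone $\Pi_b\subset\Pi$. Let $S_b=\Pi_b\cap S^{N-1}$. For a limit exponent, $\nabla\phi$ will mean $\nabla_x\phi(0,\cdot)$.

*Step 1. Every limit exponent satisfies*
$$\mathbf e\cdot\nabla\phi\ge\kappa|\nabla\phi|\ \text{ a.e. in }\Pi_a,\qquad-\mathbf e\cdot\nabla\phi\ge\kappa|\nabla\phi|\ \text{ a.e. in }\Pi_b.\tag{16}$$

By Fubini's theorem, on a subsequence and for almost every $x\in\Pi_a$, the functions $\alpha_j$ centred at $r_jx$ tend to $a$ in $L^1_{\rm loc}(\mathbb R^N)$. The same holds with $b$ in $\Pi_b$. For a fixed vector $\nu$, the quotients
$$n_j\big(\phi_j(0,x+\nu/n_j)-\phi_j(0,x)\big)=\log\frac{z(T,r_jx+\ell_j\nu)}{z(T,r_jx)}$$
are locally bounded and converge weakly\* to $\partial_\nu\phi$. At almost every $x$, their limit points have the form $\log\psi(|x|^{1-k}\nu)$ for a separated blow-up, and $\psi(0)=1$.

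Fatou's lemma now gives the following rule. Suppose that, for almost every $x$ in some set, all blow-ups along $r_jx$ have $\nabla\log\psi$ in a fixed closed convex set. Then $|x|^{k-1}\nabla\phi$ lies in that convex set for almost every such $x$. Thus Proposition 4.1(ii) implies (16).

*Step 2. The set $S_b$ has positive measure.*

Otherwise (16) gives $\phi(0,-\mathbf e/2)\ge\phi(0,-\mathbf e)$ for every limit exponent. Hence
$$\log z(T,-r\mathbf e/2)-\log z(T,-r\mathbf e)\ge-o(n(r))\quad\text{as }r\to0.$$
Sum over dyadic $r$, using $\sum_{i<m}n(2^{-i})\le Cs(2^{-m})^2$. We get $\log z(T,-r\mathbf e)\ge-o(s^2)$ along dyadic $r$, contrary to Lemma 3.1(a).

*Step 3. If $\omega_0$ is a density point of $S_b$ and $t\in\mathcal T$, then*
$$\lim_{r\to0}s(r)^{-2}\log z(t,r\omega_0)=-\frac1{4t}.\tag{17}$$

The upper bound is Lemma 3.1(b). For the lower bound, use $(s,\omega)$ as coordinates and let $S=s(r)$. Fix $\varepsilon>0$. Take smooth $\chi_0$ supported in $(0,1)$ and $\chi$ supported within $\varepsilon$ of $\omega_0$, both of unit $L^2$ norm, with $\int_{S_b}\chi^2\ge1-\varepsilon$. Define probability densities $\mu(t',\cdot)$ by
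$$\mu(t',x)\,dx=\frac1{\varepsilon S}\,\chi_0^2\Big(\frac{s/S-t'/t}{\varepsilon}\Big)\chi^2(\omega)\,ds\,d\omega,\qquad\varepsilon t\le t'\le(1-\varepsilon)t.$$
They satisfy $\partial_{t'}\mu+\nabla\cdot(\mu\mathbf v)=0$ for a radial field with $|\mathbf v|^2=u_MS^2/t^2$. Since $k\ge2$, also $\int u^*|\nabla\mu|^2/\mu\le C_\varepsilon$ for large $S$.

The equation for $\log z$ gives
$$\begin{aligned}\frac d{dt'}\int\mu\log z&=\int\mu\big[u^*|\nabla\log z|^2+(\mathbf v-u^*\nabla\log\mu)\cdot\nabla\log z\big]\\&\ge-\frac{(1+\varepsilon)S^2}{4t^2}\int\mu\,\frac b{\alpha^*}-C_\varepsilon.\end{aligned}$$
The assumed convergence on dyadic annuli yields $\int\mu\,b/\alpha^*\le1+C\varepsilon+o(1)$ as $S\to\infty$, uniformly in $t'$.

At $t'=\varepsilon t$, Lemma 3.1(a) gives $\log z\ge-C\varepsilon S^2$ on the support of $\mu$. At $t'=(1-\varepsilon)t$, the support lies within $d$-distance $C\varepsilon S$ of $r\omega_0$. By (4) and (6), $\log z(t,r\omega_0)\ge\int\mu\log z-C\varepsilon S^2$ for large $S$. Integrating in $t'$ and letting $S\to\infty$, then $\varepsilon\to0$, proves (17).

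*Step 4. A geometric consequence of* (16).

Put $q=1/(2T\sqrt b)$ and $\mathcal W=\log z(T,\cdot)+s^2/(4T)$. To a limit exponent there corresponds
$$W(x)=\lim_j\frac{\mathcal W(r_jx)-\mathcal W(r_j\mathbf e)}{n_j},\qquad\nabla\phi=\nabla W+q|x|^{-k}x.\tag{18}$$
Suppose that $\nabla W=0$ a.e. in the part of $\Pi_b$ lying in some annulus. Then (16) forces $\omega\cdot\mathbf e\le-\kappa$ for almost every $\omega\in S_b$.

Let $\beta=\frac12\arcsin(\kappa/2)$. Suppose that $x_*\cdot\mathbf e\le-\kappa|x_*|/2$ and that the annulus contains a neighbourhood of $\{|x_*|\sin\beta\le|x|\le|x_*|\}$. We claim that some $x'$ in this last set satisfies
$$W(x')-W(x_*)\ge q\int_{|x'|}^{|x'|/\cos\beta}r^{1-k}\,dr>0.\tag{19}$$

In a half-plane containing $x_*$ and bounded by the axis $\mathbb R\mathbf e$, measure angles from $\mathbf e$. The angle of $x_*$ is at least $\pi/2+2\beta$. Let $\nu$ be the unit vector of angle $\beta$, and move from $x_*$ in the direction $\nu$ until the point $x'$ with $x'\cdot\nu=0$. The segment stays in $\Pi$, and $|x_*|\sin\beta\le|x|\le|x_*|$ on it.

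Since $\sin\beta\le\kappa$, (16) gives $\partial_\nu\phi\ge0$ in $\Pi_a$. Hence, near the segment and where $x\cdot\nu\le0$,
$$\partial_\nu W\ge-q|x|^{-k}x\cdot\nu\ge0\ \text{ a.e. in }\Pi_a,\qquad\partial_\nu W=0\ \text{ a.e. in }\Pi_b.$$
On the final part of the segment, where $|x|\le|x'|/\cos\beta$, we have $x\cdot\mathbf e\ge-\kappa|x|/2$. A neighbourhood of this part thus lies in $\Pi_a$, up to a null set. Integrating along almost every nearby parallel segment and using continuity, we obtain (19).

*Step 5. The case $k>2$.*

Here $n\asymp s^2$. By Lemma 3.1(b) and (17), $W$ attains its global maximum at every point of the cone over the density points of $S_b$. So $\nabla W=0$ a.e. in $\Pi_b$. By Steps 2 and 4, there is a maximum point $x_*$ with $x_*\cdot\mathbf e\le-\kappa|x_*|$. This contradicts (19).

*Step 6. The case $k=2$.*

Now $n=s$, and (17) no longer determines $W$. However, by Lemma 3.2(a), $\log z(t,\cdot)$ oscillates only by $O(s)$ on spheres. So (17) holds uniformly in all directions, and $\mathcal W=o(s^2)$. Applying (10) with $\varepsilon_j=\varepsilon$ and letting $\varepsilon\to0$, we see that *every* blow-up is separated, with $\lambda=1/(4T^2)=bq^2$. In particular
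$$h(x)\,\frac{z_t(T,x)}{z(T,x)}\to bq^2\quad\text{as }x\to0.\tag{20}$$

A positive entire solution of $\Delta\psi=q^2\psi$ is a mixture of the exponentials $e^{q\omega\cdot\xi}$, $|\omega|=1$ (see [17]). It therefore satisfies $|\nabla\psi|\le q\psi$. By the rule in Step 1, $|x||\nabla\phi|\le q$ a.e. in $\Pi_b$. In particular $\partial_rW\le0$ there.

Fix a large integer $m$. Since $\mathcal W=o(s^2)$,
$$\liminf_{r\to0}\frac1{s(r)}\int_{S_b}\big(\mathcal W(e^{-m^2}r\omega)-\mathcal W(e^{m^2}r\omega)\big)\,d\omega\le0.$$
Take a limit exponent along a sequence realizing this lower limit, and let $\mathcal A=\{|\log|x||\le m^2\}$. Then $\partial_rW=0$ a.e. in $\mathcal A\cap\Pi_b$. Together with $|x||\nabla\phi|\le q$, this gives $\nabla W=0$ a.e. there. Thus $W$ is constant along some ray in $\mathcal A$. As $|x||\nabla W|\le C$, its oscillation on $\mathcal A$ is bounded independently of $m$.

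Let $x_*$ maximize $W-\frac1m|\log|x||$ on $\mathcal A$. Then $|\log|x_*||\le Cm$, so $x_*$ is far from $\partial\mathcal A$. The gain in (19) is $q\log(1/\cos\beta)$, whereas the penalty changes by at most $\frac1m\log(1/\sin\beta)$. For large $m$ we conclude that
$$x_*\cdot\mathbf e>-\kappa|x_*|/2.\tag{21}$$
Replacing $r_j$ by $|x_*|r_j$, we may assume that $|x_*|=1$. Then $W-\frac3m|x-x_*|$ has a strict maximum over $B(x_*,1/2)$ at $x_*$.

We now use Agmon's identity (see [18]) to find a blow-up with $\alpha_j\to b$ near this direction. Put
$$F=\frac{s^2}{4T}-\frac{3n_j}m\Big|\frac x{r_j}-x_*\Big|,\qquad Z=e^Fz(T),\qquad D_i=B\Big(r_jx_*,\frac{i\,r_j}m\Big).$$
By (18) and the strict maximum, $\int_{D_3\setminus D_1}Z^2\le e^{-c_mn_j}\int_{D_1}Z^2$ for large $j$. Let $\chi$ be a cut-off supported in $D_3$, equal to $1$ on $D_2$, with $|\nabla\chi|\le Cm/r_j$. Testing $z_t=\nabla\cdot(u^*\nabla z)$ at time $T$ with $\chi^2e^{2F}z$ gives
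$$\int u^*|\nabla(\chi Z)|^2+\int\frac{z_t}z\chi^2Z^2=\int u^*Z^2|\chi\nabla F+\nabla\chi|^2.$$
Multiply by $h_j$, and use (20) and $\ell\nabla F=-qx/|x|+O(1/m)$. For large $j$ we obtain, with $C$ independent of $m$,
$$\int_{D_2}\mathcal E\,Z^2\le\frac Cm\int_{D_1}Z^2,\qquad\mathcal E:=\Big|\ell\nabla\log z(T)-q\frac x{|x|}\Big|^2+b-\alpha^*\ge0.$$

By Lemma 3.2(a), $Z$ varies by a factor at most $C_R$ on balls of radius $R\ell_j$. Fubini's theorem then provides, for every $R$ and all large $j$, a point $x\in D_1$ with
$$\int_{|\xi|<R}\mathcal E(x+\ell_j\xi)\,d\xi\le C_R/m.$$
Let $m\to\infty$, let $R=R_m\to\infty$ so slowly that $C_{R_m}/m\to0$, and take $j=j(m)$ large. We obtain points $x^m\to0$. A blow-up along them is separated, its coefficients tend to $b$ in $L^1_{\rm loc}$, and $\nabla\log\psi=q\omega$ with $\omega=\lim x^m/|x^m|$.

By (21), $\omega\cdot\mathbf e\ge-\kappa/2$. Proposition 4.1(ii) requires $\omega\cdot\mathbf e\le-\kappa$. This contradiction completes the proof. □

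**Theorem 6.2.** *Under* (H1)–(H3), *the set of directions $\omega\in S^{N-1}\cap\Pi$ for which*
$$\liminf_{r\to0}\frac{u^*(r\omega)}{r^k}=a\qquad\text{and}\qquad\limsup_{r\to0}\frac{u^*(r\omega)}{r^k}=b$$
*has positive surface measure.*

**Proof.** Otherwise, for almost every $\omega\in S^{N-1}\cap\Pi$, either the upper limit is less than $b$ or the lower limit is greater than $a$. Put $\alpha(\omega)=a$ in the first case and $\alpha(\omega)=b$ at the remaining directions. For almost every $x\in B_1\cap\Pi$ there is then a constant $C_x$ such that, for small $r$,
$$|\alpha^*(rx)-\alpha(x/|x|)|\le C_x\operatorname{dist}(\alpha^*(rx),\{a,b\}).$$
By Theorem 5.1, $\alpha^*(r\,\cdot)$ converges in measure on $B_1\cap\Pi$. This contradicts Theorem 6.1. □

**Remark 6.1.** The control constructed in [9], Section 6, under a sign hypothesis on the switching function, equals $u_M$ near the degeneracy. Under (H1) and (H2), such a control is not even locally optimal unless its cost is zero. The obstacles in the numerical example of [9] have the form required in (H1), with $k=2$, $a=1/2$ and $b=3$. For $k=2$, Theorem 6.2 also shows that a control satisfying (H3) is not twice differentiable at $0$, although both obstacles are polynomials there.

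**Remark 6.2.** Some condition on the data is necessary, since every control is optimal when $y_0=f=0$. We have not treated $k<2$ or $\nabla y_0(0)=0$, and we have not determined how fast the oscillations accumulate.

## References

[1] Lurie, K.A.: Applied Optimal Control Theory of Distributed Systems. Plenum Press, New York (1993)

[2] Murat, F.: Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. Ann. Mat. Pura Appl. **112**, 49–68 (1977)

[3] Murat, F., Tartar, L.: Calculus of variations and homogenization. In: Topics in the Mathematical Modelling of Composite Materials, 139–173. Birkhäuser, Boston (1997)

[4] Allaire, G.: Shape Optimization by the Homogenization Method. Springer, New York (2002)

[5] Allaire, G., Münch, A., Periago, F.: Long time behavior of a two-phase optimal design for the heat equation. SIAM J. Control Optim. **48**, 5333–5356 (2010)

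[6] Barbu, V., Friedman, A.: Optimal design of domains with free-boundary problems. SIAM J. Control Optim. **29** (1991)

[7] Petersson, J., Sigmund, O.: Slope constrained topology optimization. Int. J. Numer. Methods Eng. **41**, 1417–1434 (1998)

[8] Fragnelli, G., Marinoschi, G., Mininni, R.M., Romanelli, S.: Identification of a diffusion coefficient in strongly degenerate parabolic equations with interior degeneracy. J. Evol. Equ. **15**, 27–51 (2015)

[9] Marinoschi, G., Mininni, R.M., Romanelli, S.: An optimal control problem in coefficients for a strongly degenerate parabolic equation with interior degeneracy. J. Optim. Theory Appl. (2017), doi:10.1007/s10957-017-1077-4

[10] Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)

[11] Kesten, H.: On the number of self-avoiding walks. J. Math. Phys. **4**, 960–969 (1963)

[12] Baudoin, F., Yang, G.: Li–Yau inequalities on Dirichlet spaces. arXiv:2612.09973 (2026)

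[13] Sturm, K.-T.: Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. J. Math. Pures Appl. **75**, 273–297 (1996)

[14] Hebisch, W., Saloff-Coste, L.: On the relation between elliptic and parabolic Harnack inequalities. Ann. Inst. Fourier **51**, 1437–1481 (2001)

[15] Davies, E.B.: Heat kernel bounds, conservation of probability and the Feller property. J. Anal. Math. **58**, 99–119 (1992)

[16] Ambrosio, L., Ponce, A.C., Rodiac, R.: Critical weak-$L^p$ differentiability of singular integrals. Rev. Mat. Iberoam. **36**, 2033–2072 (2020)

[17] Caffarelli, L.A., Littman, W.: Representation formulas for solutions to $\Delta u-u=0$ in $\mathbb R^n$. In: Studies in Partial Differential Equations, MAA Stud. Math. **23**, 249–263 (1982)

[18] Agmon, S.: Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press, Princeton (1982)
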